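# How Far to Back Up? Optimal Error Bounds for Off-policy Return Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy Direct Advantage Estimation (DAE) splits a return into an average, skill and luck by constrained least squares. Pan and Schölkopf proved that the true decomposition is the unique minimizer, which gives no guarantee for a critic that cannot represent it exactly. We strengthen uniqueness to an error bound of optimal order and determine the best possible accuracy under misspecification. Suppose a function class approximates the value, skill and luck functions to within $\epsilon_V,\epsilon_A,\epsilon_B$, and we observe segments of length $T$ from an unknown Markov policy. With a backup length chosen from the data, Off-policy DAE has squared error of order

$$
CH^2\left(\epsilon_A^2+\epsilon_B^2+\epsilon_A\epsilon_V+\frac{\epsilon_V^2}{\min(T,H)}\right)
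$$

plus a vanishing sampling term. Here $H$ is the effective horizon and $C$ measures coverage of individual state-action pairs. We prove that no estimator improves on this by more than a universal constant, even if it knows the transition probabilities. We also show that the benefit of long segments can disappear when coverage is provided only by a mixture of policies.

## 1 Introduction

A backgammon coach is studying another player's games. She is good at judging what a move gains or loses and how lucky a roll was, but less good at judging who is ahead. To test her judgments, she takes a stretch of play and checks whether the moves and rolls account for the change in position. Over a single turn, the discrepancy is dominated by her errors about the two positions. Over a whole game, her small errors about the moves accumulate. How long a stretch should she use, and could a different test do better?

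Her test is Off-policy DAE (Pan & Schölkopf, 2024). Its main theorem states that only the true decomposition of the return passes the test perfectly. The same holds under partial observability (Pan & Schölkopf, 2026a). Neither result applies to a critic that passes only approximately, and neither distinguishes one backup length from another.

This paper makes three contributions:

- We bound the error of any critic by its Off-policy DAE loss, on general state and action spaces. The constant has optimal order and decreases with the backup length, up to the horizon (Theorem 1).
- We give a rule for choosing the backup length that has no tuning parameter. Its approximation error is optimal among all estimators, simultaneously in the horizon, coverage, segment length and three misspecification levels (Theorems 2 and 3).
- We determine the optimal approximation error for mixed or history-dependent behavior, where it no longer depends on the segment length (Theorem 4).

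## 2 Background

We consider a Markov decision process (MDP) with standard Borel state and action spaces, transition kernel $p$, bounded reward $r(s,a)$ and discount $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$. For a target policy $\pi$, the skill and luck functions are

$$
A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s),\qquad B^\pi(s,a,s')=V^\pi(s')-\mathbb E[V^\pi(s')\mid s,a].
$$

A subscript $t$ denotes evaluation at time $t$. The data are $m$ independent segments of $T$ transitions. Their law $\mathbb P_\mu$ is determined by an arbitrary start distribution and an unknown behavior policy $\mu$.

**Off-policy DAE.** A triple $f=(\hat A,\hat B,\hat V)$ of bounded functions is *admissible* if $\hat A(s,\cdot)$ has mean zero under $\pi(\cdot|s)$ and $\hat B(s,a,\cdot)$ has mean zero under $p(\cdot|s,a)$. Define

$$
\delta_t=r_t-\hat A_t-\gamma\hat B_t+\gamma\hat V(s_{t+1})-\hat V(s_t),\qquad
R_N=\sum_{t=0}^{N-1}\gamma^t\delta_t,\qquad
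L_N(f)=\mathbb E_\mu[R_N^2].
$$

This is the objective of Pan & Schölkopf (2024), with $N=n+1$ in their notation. The true triple has $\delta_t=0$. Writing $\Delta V=\hat V-V^\pi$, and similarly $\Delta A$ and $\Delta B$, we therefore have

$$
R_N=\gamma^N\Delta V(s_N)-\Delta V(s_0)-\sum_{t=0}^{N-1}\gamma^t(\Delta A_t+\gamma\Delta B_t).\tag{1}
$$

Their Theorem 1 says that, in a finite MDP with enough exploration, the true triple is the only admissible minimizer. Its proof assumes that every feasible segment has positive probability. A remark relaxes this to the support of $\pi$.

**Error.** Fix a distribution $\rho$ on state-action pairs. Let $P_\pi$ be the transition kernel on pairs under $\pi$, and put $d^\pi=(1-\gamma)\sum_t\gamma^t\rho P_\pi^t$. Then

$$
\gamma^t d^\pi P_\pi^t\le d^\pi\qquad(t\ge0).\tag{2}
$$

Let $\mathbb P_\pi$ be the law of a trajectory that starts from $(s_0,a_0)\sim d^\pi$ and then follows $\pi$. We measure how well $f$ reconstructs its return, by $\mathcal E(f)=\mathbb E_\pi[R_\infty^2]$. For admissible $f$, Equation 1 and orthogonality of martingale differences give

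$$
\mathcal E(f)=\mathbb E_\pi[(\Delta V(s_0)+\Delta A_0)^2]+\sum_{t\ge1}\gamma^{2t}\mathbb E_\pi[\Delta A_t^2]+\sum_{t\ge0}\gamma^{2t+2}\mathbb E_\pi[\Delta B_t^2].\tag{3}
$$

The first term is the squared error of $\hat Q=\hat V+\hat A$. If $\rho$ draws its action from $\pi$, this term equals $\mathbb E_\pi[\Delta V(s_0)^2]+\mathbb E_\pi[\Delta A_0^2]$.

**Coverage.** The data have *coverage $C$* if

$$
\gamma^t\,\mathbb P_\pi\big((s_t,a_t)\in\cdot\big)\le C\,\mathbb P_\mu\big((s_t,a_t)\in\cdot\big)\qquad(0\le t<T).\tag{4}
$$

For stationary data with state-action law $d^\mu$, Equation 2 shows that this is the usual single-policy condition $d^\pi\le Cd^\mu$. The likelihood ratio of whole segments can be exponential in $T$ even when $C=2$.

## 3 Approximate Return Decomposition

We first relate the error of a given critic to its loss. We then study the best critic that can be learned from a misspecified class.

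### 3.1 The Case of a Given Critic

Changing measure from $\mu$ to $\pi$ on whole segments would cost an exponential factor. However, when $\mu$ is Markov, the residual $R_N$ is a sum of orthogonal terms that each depend on one transition. Their measures can be changed separately. Change-of-measure inequalities of this kind go back to Jia et al. (2025).

**Theorem 1 (Stability of Off-policy DAE).** *Suppose the data have coverage $C$. Let $f$ be admissible and let $1\le N\le T$.*

*(a) If the behavior policy is Markov, then*

$$
\mathcal E(f)\le C\,\frac{\sum_{t=0}^{N-1}\gamma^{-t}}{(1-\gamma^{N/2})^2}\,L_N(f).
$$

*In particular, for $N\le H$,*

$$
\mathcal E(f)\le 18\,CH^2\,\frac{L_N(f)}{N}.\tag{5}
$$

*(b) If the segments are windows of a stationary process, whose actions may depend arbitrarily on the past, then*

$$
\mathcal E(f)\le \frac{C(1+\gamma)^2}{(1-\sqrt\gamma)^2(1-\gamma^N)^2}\,L_N(f).
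$$

*For $N\le H$, this is at most $41\,CH^4L_N(f)/N^2$.*

The proof is in Appendix A. Appendix E shows that the order of Equation 5 is optimal, as is that of part (b) for even $N\le H$.

Theorem 1 contains the original theorem. In a finite MDP where every feasible segment has positive probability, choose $\rho$ with full support. Then $C<\infty$, so zero loss gives $\mathcal E(f)=0$. By Equation 3, $\hat Q=Q^\pi$ everywhere and $\hat B=B^\pi$ on all possible transitions. Centering then gives $\hat V=V^\pi$ and $\hat A=A^\pi$.

Part (b) also weakens the hypothesis needed for uniqueness. It can apply when every segment of the target policy has probability zero in the data.

### 3.2 The Misspecified Case

A class $\mathcal F$ of admissible triples is *$(\epsilon_A,\epsilon_B,\epsilon_V)$-accurate* if some member satisfies

$$
\mathbb E_\mu[\Delta A_t^2]\le\epsilon_A^2,\quad \mathbb E_\mu[\Delta B_t^2]\le\epsilon_B^2\quad(t<T),\qquad
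\mathbb E_\mu[\Delta V(s_t)^2]\le\epsilon_V^2\quad(t\le T).
$$

The three errors enter Equation 1 differently. Value errors occur only at the endpoints. Luck errors are centered under every behavior policy, so they grow like $\sqrt N$. Skill errors are centered only under $\pi$, so off-policy they can grow like $N$.

We can balance them without knowing their sizes. Equation 5 holds for all $N\le\min(T,H)$ at once, which suggests the rule

$$
(\hat f,\hat N)\in\operatorname*{arg\,min}_{f\in\mathcal F,\ 1\le N\le\min(T,H)}\ \frac{\hat L_N(f)}{N},\tag{6}
$$

where $\hat L_N$ is the sample mean of $R_N^2$. Define

$$
\Psi_T=\epsilon_A^2+\epsilon_B^2+\epsilon_A\epsilon_V+\frac{\epsilon_V^2}{\min(T,H)}.
$$

**Theorem 2 (Adaptive backup length).** *Suppose the behavior policy is Markov, the data have coverage $C$, and $\mathcal F$ is finite and $(\epsilon_A,\epsilon_B,\epsilon_V)$-accurate. Let $M$ satisfy $|R_N|\le M\sqrt N$ almost surely for all pairs $(f,N)$ in Equation 6. With probability at least $1-\zeta$,*

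$$
\mathcal E(\hat f)\le72\,CH^2\left(24\Psi_T+\frac{M^2\log(2|\mathcal F|T/\zeta)}{m}\right).
$$

*For an accurate class of any size, a minimizer of the population version of Equation 6 satisfies $\mathcal E\le432\,CH^2\Psi_T$.*

The proof is in Appendix B. The theorem requires no Bellman completeness and has no dependence on the number of states.

The product $\epsilon_A\epsilon_V$ arises from balancing two terms of a particular loss, so one might expect another method to avoid it. The next theorem shows that every term of $\Psi_T$ is necessary.

It suffices to consider $\epsilon_B\le\epsilon_V$. Indeed, when $p$ is known, we can add to the class a copy of each triple with $\hat B$ replaced by $\hat V(s')-\mathbb E[\hat V(s')|s,a]$. The luck error of this copy is at most its value error.

**Theorem 3 (Optimality).** *There is a universal constant $c>0$ with the following property. Let $\gamma\in(0,1)$, $C\ge5$, $T,m\ge1$, $\epsilon_A>0$ and $0<\epsilon_B\le\epsilon_V$. There is a family of finite MDPs, each with stationary data from a Markov behavior policy, such that:*

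1. *All members share the state and action spaces, $p$, $\pi$, $\rho$, the start distribution of the data, and a class $\mathcal F$ of two admissible triples.*
2. *In every member, the data have coverage $C$ and $\mathcal F$ is $(\epsilon_A,\epsilon_B,\epsilon_V)$-accurate.*
3. *For every estimator $\hat V$, not necessarily from $\mathcal F$, there is a member in which, with probability at least $1/3$ over the data,*

$$
\mathbb E_\pi[\Delta V(s_0)^2]\ge c\,CH^2\Psi_T.
$$

The proof is in Appendix C. In these instances $\rho$ draws its action from $\pi$, so the lower bound also applies to $\mathcal E$. The number of states grows with $m$, as it must to rule out tabular learning. With the other parameters fixed, the instances have $M=O(\log m)$, so the sampling term in Theorem 2 tends to zero. The two theorems therefore identify the optimal approximation error as $\Theta(CH^2\Psi_T)$.

**Mixed behavior.** A replay buffer contains segments from several policies. If a fraction $q$ comes from a Markov policy that has coverage $C$ by itself, then its loss is at most $L_N/q$, and Theorems 1(a) and 2 hold with $C/q$. The situation changes when the policies provide coverage only together.

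**Theorem 4 (Mixed behavior).** *For arbitrary behavior with coverage $C$, the estimator restricted to $N=1$ satisfies Theorem 2 with $\Psi_1$ in place of $\Psi_T$. Conversely, suppose each segment may be generated by one of ten Markov policies chosen uniformly at random, with coverage required only of the mixture. Then Theorem 3 holds with $\Psi_1$ in place of $\Psi_T$, for every $T$.*

The proof is in Appendix D.

## 4 Relationship to Other Methods

### 4.1 One-Step Methods

For $N=1$, Off-policy DAE is a form of Bellman residual minimization (Baird, 1995), with $\hat B$ removing the transition noise. Theorem 3 shows that every method using only independent transitions pays order $CH^2\epsilon_V^2$ in the worst case. Segments of length $T\le H$ from a Markov policy reduce this term by a factor of order $T$, without importance sampling. No method obtains a larger reduction.

### 4.2 Monte-Carlo Methods

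Backups of length comparable to $H$ resemble regression on full returns. They depend least on the value approximation, but accumulate skill errors. Appendix E shows that a fixed backup length $N\le H$ can incur error of order $CH^2N\epsilon_A^2$.

Neither extreme is therefore optimal in general. For example, take $T\ge H$, $\epsilon_A=\epsilon_B=\epsilon$ and $\epsilon_V=\sqrt H\epsilon$.

| Backup length | Worst-case squared error |
|---|---|
| $N=1$ | $\Theta(CH^3\epsilon^2)$ |
| $N=\lfloor H\rfloor$ | $\Theta(CH^3\epsilon^2)$ |
| Chosen by Equation 6 | $\Theta(CH^{5/2}\epsilon^2)$ |

In general, the optimal order is attained at $N\approx\epsilon_V/\epsilon_A$, clipped to $[1,\min(T,H)]$.

## 5 Related Work

**Advantage estimation.** DAE is due to Pan et al. (2022). The luck function and the off-policy objective are due to Pan & Schölkopf (2024). Their later papers prove uniqueness under partial observability (2026a) and analyze on-policy variance in the tabular setting (2026b).

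**Changing trajectory measures.** Jia et al. (2025) showed that second moments of additive trajectory functionals can be transferred between policies under state-action coverage, at a cost polynomial in the horizon. Chen et al. (2025) and Ren & Xie (2026) develop the theory of learning from such trajectory-level feedback. Equation 7 below is an inequality of this type, and we do not claim the idea as new. Our contribution is the sharp tradeoff for bootstrapped, misspecified critics and its matching lower bound.

**Multi-step learning and misspecification.** Tsitsiklis & Van Roy (1997) and Duan & Wainwright (2022) bound the approximation error of on-policy multi-step methods. Mou et al. (2023) and Amortila et al. (2023) study optimal approximation factors for linear classes. Off-policy multi-step methods usually cut traces or restrict the distance between the policies (Munos et al., 2016; Harutyunyan et al., 2016).

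**Lower bounds.** Hiding a small MDP in a large state space is a standard device in offline reinforcement learning (Foster et al., 2022; Jia et al., 2024). We also use the observation that an unknown treatment rule on high-dimensional covariates acts like unmeasured confounding (Robins & Ritov, 1997). Three of our constructions conceal this confounding in a potential-based reward term, in the sense of Ng et al. (1999).

## 6 Discussion

The Off-policy DAE loss controls the error of the decomposition. Dividing it by the backup length gives a criterion that selects both the critic and that length, with optimal worst-case approximation error.

We do not claim that the sampling term in Theorem 2 is optimal. The lower bound uses an unknown behavior policy and $C\ge5$, so logged action probabilities or nearly on-policy data may permit smaller errors. Like the original theorem, our theorems assume exact centering of $\hat B$. Appendix A bounds the additional value error when centering is approximate. We have not tested the selection rule experimentally.

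## A Proof of Theorem 1

Write $R_N^{(j)}=\sum_{t<N}\gamma^t\delta_{j+t}$ for the residual starting at time $j$.

**Part (a).** Using the kernels $\mu$ and $p$, define for every state

$$
u_t(s)=\mathbb E_\mu\Big[\sum_{j=t}^{N-1}\gamma^j\delta_j\ \Big|\ s_t=s\Big],\qquad u_N=0.
$$

Set

$$
D_0=\delta_0+u_1(s_1),\qquad D_t=\gamma^t\delta_t+u_{t+1}(s_{t+1})-u_t(s_t)\quad(1\le t<N).
$$

On every path, $R_N=\sum_tD_t$. For $t\ge1$, the Markov property shows that $D_t$ has mean zero under $\mathbb P_\mu$ given the history up to $s_t$. Hence $L_N(f)=\sum_t\mathbb E_\mu[D_t^2]$.

Each $D_t$ depends only on $(s_t,a_t,s_{t+1})$, and both laws use the kernel $p$. Thus Equation 4 gives $\gamma^t\mathbb E_\pi[D_t^2]\le C\,\mathbb E_\mu[D_t^2]$. By Cauchy–Schwarz,

$$
\mathbb E_\pi[R_N^2]\le\Big(\sum_{t<N}\gamma^{-t}\Big)\sum_{t<N}\gamma^t\mathbb E_\pi[D_t^2]\le C\Big(\sum_{t<N}\gamma^{-t}\Big)L_N(f).\tag{7}
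$$

Next, $R_\infty=\sum_{k\ge0}\gamma^{kN}R_N^{(kN)}$. Equation 2 gives $\mathbb E_\pi[(R_N^{(kN)})^2]\le\gamma^{-kN}\mathbb E_\pi[R_N^2]$. Minkowski's inequality now yields

$$
\sqrt{\mathcal E(f)}\le\frac{\sqrt{\mathbb E_\pi[R_N^2]}}{1-\gamma^{N/2}},
$$

which proves the first bound.

If $N\le H$, then $\gamma^{-t}\le(1+1/(H-1))^{H-1}\le e$ for $t<N$. Also, by concavity,

$$
1-\gamma^{N/2}\ge1-e^{-N/(2H)}\ge(1-e^{-1/2})N/H.
$$

Equation 5 follows because $e/(1-e^{-1/2})^2<18$.

**Part (b).** Along the stationary process,

$$
R_N^{(0)}-\gamma R_N^{(1)}=\delta_0-\gamma^N\delta_N.
$$

Taking $L^2$ norms gives $(1-\gamma^N)\sqrt{L_1(f)}\le(1+\gamma)\sqrt{L_N(f)}$. The first transition is always generated by a Markov policy, namely the conditional law of $a_0$ given $s_0$. Part (a) with $N=1$ therefore proves the bound. For $N\le H$, use $1-\gamma^N\ge(1-e^{-1})N/H$ and $1-\sqrt\gamma\ge1/(2H)$. ∎

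**Remarks.** (1) The proof bounds $\mathbb E_\pi[R_\infty^2]$ without using admissibility. Suppose $\hat A$ is centered but $\hat B$ has conditional mean $b(s,a)$. Conditioning $R_\infty$ on $(s_0,a_0)$ and applying Equation 2 gives

$$
\|\hat Q-Q^\pi\|_{L^2(d^\pi)}\le\sqrt{\mathbb E_\pi[R_\infty^2]}+2H\|b\|_{L^2(d^\pi)}.
$$

(2) The proof is unchanged if the reward also depends on $s'$, with $\gamma B^\pi=r+\gamma V^\pi(s')-Q^\pi(s,a)$. It thus applies under partial observability with histories as states. Coverage then refers to histories.

## B Proof of Theorem 2

Let $f^\circ$ be an accurate member of $\mathcal F$. Its errors $\Delta B_t$ are martingale differences under $\mathbb P_\mu$. Equation 1 therefore gives $\sqrt{L_N(f^\circ)}\le2\epsilon_V+N\epsilon_A+\sqrt N\epsilon_B$, and hence

$$
\frac{L_N(f^\circ)}N\le3\Big(\frac{4\epsilon_V^2}{N}+N\epsilon_A^2+\epsilon_B^2\Big).
$$

Put $N_*=\min(T,\lfloor H\rfloor)\ge\min(T,H)/2$. Let $N^\circ$ be the smallest $N\in\{1,\dots,N_*\}$ with $N\epsilon_A\ge2\epsilon_V$, or $N_*$ if there is none. Then

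$$
N^\circ\epsilon_A^2\le\epsilon_A^2+2\epsilon_A\epsilon_V,\qquad
\frac{4\epsilon_V^2}{N^\circ}\le2\epsilon_A\epsilon_V+\frac{4\epsilon_V^2}{N_*}.
$$

Consequently $L_{N^\circ}(f^\circ)/N^\circ\le24\Psi_T$. With Equation 5, this proves the population statement.

For $Y\in[0,1]$, we have $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$ and $\mathbb Ee^Y\le e^{2\mathbb EY}$. By Markov's inequality, the mean $\bar Y$ of $m$ independent copies satisfies each of

$$
\mathbb EY\le2\bar Y+2\Lambda/m,\qquad \bar Y\le2\mathbb EY+\Lambda/m
$$

with probability at least $1-e^{-\Lambda}$. Take $Y=R_N^2/(NM^2)$ and $\Lambda=\log(2|\mathcal F|T/\zeta)$. Apply the first inequality to all pairs $(f,N)$ and the second to $(f^\circ,N^\circ)$. With probability at least $1-\zeta$,

$$
\frac{L_{\hat N}(\hat f)}{\hat N}
\le\frac{2\hat L_{N^\circ}(f^\circ)}{N^\circ}+\frac{2M^2\Lambda}{m}
\le4\Big(24\Psi_T+\frac{M^2\Lambda}{m}\Big).
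$$

Equation 5 completes the proof. ∎

## C Proof of Theorem 3

We first reduce the problem to one in which only actions and rewards are observed. We then give one construction for each term of $\Psi_T$.

### C.1 Hiding the state when the model is known

A *hard pair with errors $(e_A,e_B,e_V)$* consists of two finite MDPs, indexed by $\theta\in\{-1,+1\}$, with the following properties.

1. Transitions do not depend on the action, and segments start from a stationary state law $\varpi_\theta$.
2. The MDPs share an action space and a state-independent target policy $\pi$. Each has a Markov behavior policy with $\pi(a)\le5\mu_\theta(a|x)$ for all $x,a$.
3. There is a state-independent admissible triple $f_\theta$, with $\hat B=0$, whose three $L^2$ errors under the data of MDP $\theta$ are at most $e_A,e_B,e_V$.
4. The mean value satisfies $\theta\,\mathbb E_{\varpi_\theta}V^\pi\ge H/2$.
5. The two laws of the actions and rewards in $m$ segments are within total variation distance $1/10$.

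**Lemma 1.** *Suppose a hard pair satisfies $\sigma e_A\le\epsilon_A$, $\sigma e_B\le\epsilon_B$ and $\sigma e_V\le\epsilon_V$. Then the conclusion of Theorem 3 holds with lower bound $CH^2\sigma^2/20$.*

*Proof.* Run $k$ independent copies of each of the two state chains. The state of the new MDP lists all $2k$ coordinates. In instance $(\theta,i)$, the reward and behavior policy are those of MDP $\theta$, applied to its $i$th copy. All instances have the same transition kernel and the same stationary product law $\varpi$. Their value, skill and luck functions are those of the selected coordinate.

Add an isolated absorbing state where the reward and both candidate triples vanish and the behavior policy is $\pi$. Put $\eta=5/C$. Segments start from $\varpi$ with probability $\eta$, and from the absorbing state otherwise. Set $\rho=\varpi\otimes\pi$, so that $d^\pi=\rho$. Property 2 gives coverage $C$.

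Multiply the rewards and both triples by $\sigma/\sqrt\eta$, and let $\mathcal F$ consist of these two triples. Their errors are confined to a part of the data with probability $\eta$. Thus $\mathcal F$ is $(\sigma e_A,\sigma e_B,\sigma e_V)$-accurate in every instance.

It remains to show that $\theta$ cannot be recovered. We may give the estimator $m$ segments starting from $\varpi$, since it can simulate the actual data from them. Let $X^{\theta,i}$ record the paths of one coordinate, and let $O$ record the actions and rewards. Let $\mathbb Q$ be the common law of all state paths. Write $q_\theta(o|x)$ for the conditional law of $O$ given the selected coordinate's paths, and $q_\theta(o)$ for its marginal law.

Let $\bar P_\theta$ be the data law averaged over $i$. Its density with respect to $\mathbb Q\otimes q_\theta$ is

$$
\frac1k\sum_{i=1}^k\frac{q_\theta(O|X^{\theta,i})}{q_\theta(O)}.
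$$

Under $\mathbb Q\otimes q_\theta$ and given $O$, the summands are independent with mean one. They are bounded independently of $k$, because $O$ has finite support. For large $k$, the total variation distance between $\bar P_\theta$ and $\mathbb Q\otimes q_\theta$ is therefore at most $1/10$. By property 5, $\mathrm{TV}(\bar P_+,\bar P_-)\le3/10$.

Every test of $\theta$ consequently errs with probability at least $7/20$ in some instance. Apply this to the sign of $\mathbb E_\varpi\hat V$, with ties broken arbitrarily. When that test errs, property 4 and Jensen's inequality give

$$
\mathbb E_\varpi[\Delta V^2]\ge\frac{\sigma^2H^2}{4\eta}=\frac{CH^2\sigma^2}{20}.\qquad∎
$$

### C.2 The term $\epsilon_A^2$

Let the states $x_t$ be independent and uniform on $\{1,2,3\}$. Use the same set of actions, with $\pi$ uniform. The reward is $-3\theta$ if $a=x$ and $3\theta$ otherwise. The behavior policy chooses $a=x$ with probability $1/2$, and each other action with probability $1/4$.

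For either $\theta$, the observed pairs $(a_t,r_t)$ are independent and uniform on $\{1,2,3\}\times\{-3,3\}$. Moreover, $V^\pi=\theta H$, $B^\pi=0$ and $|A^\pi|\le4$. With $f_\theta=(0,0,\theta H)$, this is a hard pair with errors $(4,0,0)$. It permits

$$
\sigma^2=\epsilon_A^2/16.
$$

### C.3 The terms $\epsilon_B^2$ and $\epsilon_V^2/\min(T,H)$

Here and in C.4, the actions are $\pm1$, the target always plays $+1$, and $f_\theta$ is

$$
\hat V=\theta H,\qquad \hat A(\cdot,+1)=0,\qquad \hat A(\cdot,-1)=-2\theta,\qquad\hat B=0.\tag{8}
$$

Since actions do not affect transitions, $A^\pi(x,a)=r(x,a)-r(x,+1)$.

Let $a$ be a uniform sign, and let $w$ be an independent integer with $\mathbb P(w=j)=2^{-|j|}/3$. Put $\xi=w-\theta a$. The law of $\xi$ is symmetric, does not depend on $\theta$, and has second moment $5$. The conditional probabilities

$$
\mu_\theta(a|\xi)\propto2^{-|\xi+\theta a|}
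$$

belong to $\{1/5,1/2,4/5\}$.

To obtain finite MDPs, condition $(a,w,\xi)$ on $|\xi|\le K$. This preserves $\mu_\theta$ and the symmetry of $\xi$, and leaves $\mathbb E\xi^2\le5$. It changes the law of the triple by at most $2^{1-K}$ in total variation.

The action-reward records below depend on at most $2mT$ independent triples, and their laws agree for the two values of $\theta$ before conditioning. After conditioning, their distance is at most $8mT2^{-K}$. Thus $K=\lceil\log_2(80mT)\rceil$ ensures property 5. Let $(a_t,w_t,\xi_t)$ be independent copies of the triple.

**Luck.** Take $x_t=\xi_t$, behavior $\mu_\theta(\cdot|\xi_t)$, and $r(x_t,a)=\theta a+\xi_t$. The observed reward is $w_t$. We have $V^\pi(x_t)=\theta H+\xi_t$ and $B^\pi_t=\xi_{t+1}$, while $\hat A$ is exact. The errors are $(0,\sqrt5,\sqrt5)$. Since $\epsilon_B\le\epsilon_V$, this permits

$$
\sigma^2=\epsilon_B^2/5.
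$$

**Segment length.** Take $x_t=(\xi_t,\dots,\xi_{t+T})$, behavior $\mu_\theta(\cdot|\xi_t)$, and

$$
r(x_t,a)=\theta a+\xi_t-\gamma^T\xi_{t+T}.
$$

The observed rewards are $w_t-\gamma^T\xi_{t+T}$ for $0\le t<T$. The variables $\xi_T,\dots,\xi_{2T-1}$ are independent of $(a_t,w_t)_{t<T}$. Hence, before conditioning, the law of the record does not depend on $\theta$.

The target's return telescopes, giving

$$
V^\pi(x_0)=\theta H+\sum_{t=0}^{T-1}\gamma^t\xi_t.
$$

In particular, $V^\pi(x_1)$ is determined by $x_0$, so $B^\pi=0$ on possible transitions. Again $\hat A$ is exact. The errors are $(0,0,\sqrt{5\min(T,H)})$, which permits

$$
\sigma^2=\frac{\epsilon_V^2}{5\min(T,H)}.
$$

In both constructions the mean value is $\theta H$, so property 4 holds.

### C.4 The term $\epsilon_A\epsilon_V$

If $\epsilon_A>\epsilon_V$, this term is covered by C.2. Assume $\epsilon_A\le\epsilon_V$.

We store the discrepancy between the observed rewards and Equation 8 in a potential $z$. A skill error of size $\kappa$ pulls the potential toward zero and keeps its size at $O(1/\kappa)$. The product of the two errors is then bounded, while the observations carry no information about $\theta$ at any segment length.

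**Construction.** Let $\kappa=1/\lceil\sqrt{\epsilon_V/\epsilon_A}\rceil$. Choose a small $h\le1/H$ such that $\kappa/h$ is an integer. Both $1$ and $\kappa$ then belong to $h\mathbb Z$.

Draw independent pairs $(a_t,w_t)$ as follows. The action $a_t$ is a uniform sign. Given $a_t=+1$, $w_t$ is uniform on $[-4,4]\cap h\mathbb Z$. Given $a_t=-1$, it is uniform on $[-1,1]\cap h\mathbb Z$. This law does not depend on $\theta$.

Define a Markov chain *backward* in time. Given $z_{t+1}$, let $y_t$ be $\gamma z_{t+1}$ rounded toward zero to $h\mathbb Z$. Using a fresh pair $(a_t,w_t)$, set

$$
\xi_t=w_t-\theta a_t-\kappa\,\mathrm{sgn}(y_t)\mathbf 1\{a_t=-1\},\qquad z_t=y_t+\xi_t.\tag{9}
$$

We have

$$
|\xi_t|\le5,\qquad \mathbb E[\xi_t|z_{t+1}]=-\tfrac\kappa2\,\mathrm{sgn}(y_t).\tag{10}
$$

The finite set $[-5H,5H]\cap h\mathbb Z$ is invariant. Take a two-sided stationary version of the chain on this set.

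**The MDP.** Let $x_t=(z_t,z_{t+1})$, retaining only states of positive probability. Both $y_t$ and $\xi_t$ are functions of $x_t$. Let $g(z_t,a_t|z_{t+1})$ be the backward kernel, and factor it as $g(z_t|z_{t+1})\mu_\theta(a_t|x_t)$. The joint law over any finite interval is

$$
\Big[\mathbb P(z_{n+1})\prod_{t=0}^ng(z_t|z_{t+1})\Big]\prod_{t=0}^n\mu_\theta(a_t|x_t).
$$

The bracket is the law of a stationary Markov chain, which is also Markov in forward time. The process is therefore an MDP with action-independent transitions and Markov behavior policy $\mu_\theta$. Define its reward by

$$
r(x_t,a)=\xi_t+\theta a+\kappa\,\mathrm{sgn}(y_t)\mathbf 1\{a=-1\}.
$$

By Equation 9, the observed reward is $w_t$. Properties 1 and 5 follow.

**Coverage.** Fix $z_{t+1}$. Given $a_t=+1$, the variable $\xi_t$ is uniform on $8/h+1$ lattice points, including all those in $[-3,3]$. Given $a_t=-1$, it is uniform on $2/h+1$ lattice points inside $[-3,3]$. Since $8/h+1\le4(2/h+1)$, Bayes' rule gives $\mu_\theta(+1|x)\ge1/5$. This is property 2.

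**Mean value.** The target's mean reward is $\theta+\mathbb E\xi_t$, and $|\mathbb E\xi_t|\le1/2$ by Equation 10. This gives property 4.

**Size of the potential.** For $|\xi|\le5$, Taylor's theorem gives

$$
|y+\xi|^3\le|y|^3+3y|y|\xi+75(|y|+5).
$$

By stationarity and $|y_t|\le|z_{t+1}|$, we have $\mathbb E|y_t|^3\le\mathbb E|z_t|^3$. Taking expectations and using Equation 10 therefore yields

$$
\kappa\|y_t\|_2^2\le50(\|y_t\|_2+5).
$$

As $\kappa\le1$, this implies $\|y_t\|_2\le55/\kappa$, and so $\|z_t\|_2\le60/\kappa$.

**Approximation errors.** The target reward differs from $\theta+z_t-\gamma z_{t+1}$ by at most $h$. Summing gives

$$
V^\pi(x_t)=\theta H+z_t+v(x_t),\qquad |v|\le Hh\le1.
$$

Since $z_{t+1}$ is determined by $x_t$, we have $|B_t^\pi|\le2Hh$. Also, $A^\pi(x_t,-1)=-2\theta+\kappa\,\mathrm{sgn}(y_t)$. The triple in Equation 8 thus has errors $(\kappa,\,2Hh,\,61/\kappa)$.

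Set $\sigma=\sqrt{\epsilon_A\epsilon_V}/122$. Because $\sqrt{\epsilon_V/\epsilon_A}\le1/\kappa\le2\sqrt{\epsilon_V/\epsilon_A}$, we have $\sigma\kappa\le\epsilon_A$ and $61\sigma/\kappa\le\epsilon_V$. Choosing $h$ small enough gives $2Hh\sigma\le\epsilon_B$. This construction therefore permits

$$
\sigma^2=\epsilon_A\epsilon_V/122^2.
$$

### C.5 Conclusion

The largest of the four terms of $\Psi_T$ is at least $\Psi_T/4$. Apply Lemma 1 to the corresponding construction. Theorem 3 follows with $c=1/(80\cdot122^2)$.

Before scaling, all rewards and one-step residuals are $O(K)$. This verifies the claim after the theorem that $M=O(\log m)$ when the other parameters are fixed. ∎

## D Proof of Theorem 4

For the upper bound, keep only the first transition of each segment. It is generated by a Markov policy, so Theorem 2 applies with $T=1$.

For the lower bound, note that $\Psi_1\le3(\epsilon_A^2+\epsilon_V^2)$. The term $\epsilon_A^2$ follows from C.2 with ten identical policies. It remains to obtain $\epsilon_V^2$.

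Use the conditioned variable $\xi$ and the probabilities $\mu_\theta(a|\xi)$ from C.3. A state is $(b,\xi,U)$, where $b\in\{0,1\}$ is an alternating phase and $U$ is independent and uniform on $\{0,\dots,9\}$. The pair $(\xi,U)$ is kept on entering phase 1 and redrawn on entering phase 0. The initial phase is uniform. The reward is

$$
\gamma(\theta a+\xi)\ \text{ in phase 0},\qquad \theta a-\xi\ \text{ in phase 1}.
$$

For $j\in\{0,\dots,9\}$, set $c_j=+1$ if $(U+j)\bmod10<10\mu_\theta(+1|\xi)$, and $c_j=-1$ otherwise. Policy $j$ plays $c_j$ in phase 0 and $-c_j$ in phase 1. At every state, at least two of the ten policies play the target action $+1$. The mixture therefore satisfies the ratio bound in property 2.

For each $j$, the pair $(c_j,\xi)$ has the law of $(a,\xi)$ in C.3. The record over one period is $(a,\gamma w,-a,-w)$. Hence property 5 holds conditionally on the initial phases.

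With $v_0=2\gamma/(1-\gamma^2)$, the target's value is

$$
V^\pi(0,\xi,U)=\theta v_0,\qquad V^\pi(1,\xi,U)=\theta(1+\gamma v_0)-\xi.
$$

The next value is always determined by the current state, so $B^\pi=0$ on possible transitions. The advantage depends only on $\theta$, the phase and the action. Dropping $\xi$ from the value gives a candidate with errors at most $(0,0,\sqrt5)$. The mean value is $\theta H(1+\gamma)/2$, so property 4 holds.

Now follow the proof of Lemma 1, letting all copies share the phase. The candidates depend on the state only through that phase, so the class is common to all instances. Given the initial phases, the copies are independent, and the action-reward record depends on the states only through the selected copy. The total variation argument therefore applies conditionally on those phases. Taking $\sigma^2=\epsilon_V^2/5$ gives the lower bound $CH^2\epsilon_V^2/100$. ∎

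## E Examples Showing Sharpness

Let $C\ge2$ and $N\le H$. Consider one state with actions $\pm1$, zero rewards, and a target that always plays $+1$. Let $\rho$ be concentrated on this state and the action $+1$. Segments start here with probability $2/C$. Otherwise they start in an isolated absorbing state where all functions vanish. Each behavior policy below plays both actions with marginal probability $1/2$, so the data have coverage $C$.

Let $g_\sigma$ be the admissible triple with $\hat V=\sigma H$, $\hat A(-1)=-2\sigma$ and $\hat B=0$. It has $\delta_t=-\sigma a_t$ and $\mathcal E(g_\sigma)=\sigma^2H^2$.

**Markov behavior.** With independent uniform actions, $L_N(g_\sigma)\le2N\sigma^2/C$. Hence $\mathcal E\ge CH^2L_N/(2N)$, which matches Equation 5.

**Behavior with memory.** Let the first action be uniform and let later actions alternate. For even $N$,

$$
L_N(g_\sigma)=\frac{2\sigma^2}{C}\Big(\frac{1-\gamma^N}{1+\gamma}\Big)^2\le\frac{2\sigma^2N^2}{CH^2}.
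$$

Hence $\mathcal E\ge CH^4L_N/(2N^2)$, which matches Theorem 1(b). These data never contain two consecutive target actions.

**Backups that are too long.** Return to independent uniform actions. Let $f^\circ$ have $\hat V=\hat B=0$ and $\hat A(-1)=\sqrt C\epsilon_A$. The class $\{f^\circ,g_\sigma\}$ is $(\epsilon_A,0,0)$-accurate. Jensen's inequality and $\gamma^t\ge1/e$ for $t<N$ give

$$
L_N(f^\circ)\ge\frac{N^2\epsilon_A^2}{2e^2}.
$$

For $\sigma^2=CN\epsilon_A^2/30$, we have $L_N(g_\sigma)\le N^2\epsilon_A^2/15<L_N(f^\circ)$. Off-policy DAE with fixed backup length $N$ therefore selects $g_\sigma$, whose error is $CH^2N\epsilon_A^2/30$.
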